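# The Exact Price of Inference-Agnostic Prompt Optimization for Black-Box Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard prompt optimizers maximize the expected reward of one completion, whereas deployed systems aggregate $N$ completions by Best-of-N or Majority Voting. Mahmud et al. (2025) observed that such an optimizer suffices when the aggregation is affine, and argued that prompts and inference should otherwise be optimized jointly. We determine exactly when the two can be decoupled. We allow any procedure that calls an inference-agnostic optimizer $k$ times, with rewards of its choice, and then spreads its $N$ completions over the returned prompts. For every aggregation rule and every $k$, we give an exact formula for the minimax regret against the best inference-aware prompt. The regret tends to zero if and only if the utility is concave in the response distribution. Otherwise its limit is the largest gap between the utility and its concave envelope, and beating that limit takes a number of calls exponential in the number of training queries. Optimizers that simulate $m$ completions obey the same dichotomy, unless they can express the utility exactly. For Best-of-N, we give an algorithm with regret $4N/k$, regardless of the number of prompts, and prove it optimal up to a constant. For Majority Voting, optimizers that simulate $o(\sqrt N)$ votes can be held to chance accuracy while the best prompt is almost always right.

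## Introduction

A black-box large language model (LLM) can be steered by changing its prompt, or by sampling several completions and aggregating them. Mahmud et al. (2025) showed that these two controls interact: the best prompt for one completion need not be the best under Best-of-N (BoN) or Majority Voting (MV). Their framework, IAPO, therefore treats each pair of a prompt and an inference scale as a bandit arm. Their algorithm, PSST, evaluates every candidate prompt under the deployed strategy.

This requires a short list of candidates, while most prompt optimizers search spaces far too large to list. It is thus important to know whether existing optimizers must be replaced or can be reused. Proposition 2 of Mahmud et al. gives a sufficient condition for reuse, namely affine aggregation, which both BoN and MV violate. However, the failure of one run with the original reward says little about what an optimizer can do. One can reweight the queries, reshape the reward, run the optimizer again, and combine the resulting prompts.

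We settle this question for all such procedures at once. The **price of decoupling** is the smallest worst-case regret achievable with $k$ optimizer calls. We compute it exactly, for every aggregation rule and also for partially aware optimizers that simulate $m$ completions per query (Theorem 1). The formula yields a dichotomy (Theorem 2). The price vanishes as $k$ grows exactly when the utility is concave or can be evaluated without bias from $m$ completions. In every other case a fixed loss persists for exponentially many calls.

We then work out the two strategies of IAPO. For BoN, we introduce PLIR (Prompt Lists via Iterated Rollouts), which comes within $\varepsilon$ of the best inference-aware prompt using an optimal $\Theta(N/\varepsilon)$ calls (Theorem 3). For MV, no such algorithm exists (Theorem 4). The table gives the number of calls needed for a small fixed regret $\varepsilon$, when the number $n$ of training queries is large.

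| Strategy | $m=1$ | $m=o(\sqrt N)$ | $m/\sqrt N\to\infty$ |
|---|---|---|---|
| BoN | $\Theta(N/\varepsilon)$ | $N/m^2$, up to a factor $O(\log N)$ | $1$ |
| MV, two answers | $e^{\Theta(n)}$ | $e^{\Theta(n)}$ | $1$ |

## Related Work

Shi et al. (2024) cast prompt selection as best-arm identification, and Mahmud et al. (2025) added inference scales and user preferences. Prompt ensembles have been built by boosting (Hou et al. 2023; Pitis et al. 2023). Mahajan, Zhang, and Pacchiano (2026) train several policies and draw one response from each. We use the same form of deployment, and ask what any construction of it from an optimizer can guarantee.

In the white-box setting, Chow et al. (2025) fine-tune for BoN directly. Balashankar et al. (2024) show that, for KL-regularized alignment over unrestricted policies, some transformed reward always yields the inference-aware optimum; see also Matrenok et al. (2026). That reward is defined through the optimum itself. Our results concern finding the optimum within a fixed, unknown set of prompts. Takakura et al. (2026) prove and exploit the concavity of BoN-type objectives.

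It is classical that concave objectives can be maximized by repeated linear optimization. The Frank–Wolfe method has error $O(1/k)$, and matching lower bounds are known for particular quadratics (Jaggi 2013; Lan 2013). Hazan et al. (2019) and Zahavy et al. (2021) use this principle in reinforcement learning, and the latter note that their reduction solves the biconjugate relaxation of a nonconvex problem. Thus the sufficiency of concavity is not new. Our contributions are its necessity, the exact price for every rule, depth and number of calls, and the optimal dependence on $N$.

Our proofs draw on several earlier ideas. Matching a reduction against a random adversary goes back to boost-by-majority (Freund 1995), and minimax duality for regret appears in Abernethy et al. (2009). Hiding a random optimum is standard in oracle lower bounds (Brieden et al. 2001; Vondrák 2013). The $\sqrt N$ scale comes from polynomial approximation (Linial and Nisan 1990). Moment arguments also limit what a few samples reveal about a fixed model (Liu 2026; Singh and Singh 2026). Our obstruction is one of search: it remains when every returned prompt is known exactly.

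## Decoupling Prompt Optimization from Inference

This section sets up the model, illustrates it with two examples, and states the general theorems. All proofs are in the appendices.

### Problem Formulation

Let $\mathcal X$ be a set of $n$ training queries, and let $\mathbb E_x$ denote the uniform average over it. Each completion has an *outcome* in a finite set $\mathcal Y$, which records its scores, its cost, or its answer relative to the gold answer. Let $\Delta$ be the simplex of distributions on $\mathcal Y$. We identify a prompt $p$ with the map $x\mapsto p(x)\in\Delta$. An *instance* consists of $\mathcal X$ and a finite ordered set $\mathcal P$ of prompts.

Fix a user context and a scale $N\ge2$. An *aggregator* is a symmetric utility $F:\mathcal Y^N\to\mathbb R$. We extend it multilinearly, so that $F(u_1,\dots,u_N)$ is its mean under independent draws from $u_1,\dots,u_N\in\Delta$. Define

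$$f(u)=F(u,\dots,u),\qquad Q(p)=\mathbb E_x f(p(x)).$$

Thus $Q(p)$ is the IAPO value of the arm $(p,N)$. A *list* $L=(p_1,\dots,p_N)$, with repetitions allowed, draws one completion from each entry. It uses the same number of completions as an arm, and its value is

$$Q(L)=\mathbb E_xF(p_1(x),\dots,p_N(x)).$$

**Best-of-N (BoN).** With $o(y)\in[0,1]$ the preference-weighted task score,

$$F(y_1,\dots,y_N)=\max_i o(y_i)-\sum_i\operatorname{cost}(y_i).$$

**Majority Voting (MV).** Here $F$ is the probability that the gold answer wins the plurality vote, with ties broken uniformly.

### Reduction Framework

A *depth-$m$ optimizer* takes a reward $r:\mathcal X\times\mathcal Y^m\to\mathbb R$. It returns the first prompt of $\mathcal P$ that maximizes the expected reward of $m$ independent completions, averaged over $\mathcal X$. Inference-agnostic optimizers have depth one.

Let $\mathcal H_m$ be the space of polynomials on $\Delta$ of degree at most $m$. Equivalently, the optimizer takes one polynomial $h_x\in\mathcal H_m$ for each query and maximizes $\mathbb E_xh_x(p(x))$.

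A *reduction* knows $\mathcal X$ and $F$, and accesses $\mathcal P$ only through the optimizer. It chooses rewards adaptively, observes each returned prompt in full, and outputs a list of returned prompts. It may be randomized and computationally unbounded. The price of decoupling is

$$R_k^m=\inf_{\substack{\text{reductions with}\\ \le k\text{ depth-}m\text{ calls}}}\ \sup_{\text{instances}}\ \Big[\max_{p\in\mathcal P}Q(p)-\mathbb E\,Q(L)\Big].$$

The bracket is the *regret*. Instances with one prompt show that $R_k^m\ge0$.

### Motivating Case Study

**(a) Best-of-N.** Take $N$ queries and $N$ specialist prompts, each of which solves only its own query. Add an all-rounder that solves each query with probability $1/N$. The all-rounder has value at least $1-1/e$, and each specialist has value $1/N$. No depth-one reward ranks the all-rounder strictly first, because it is the average of the specialists. Yet the list of all specialists has value $1$. A reduction can therefore match a prompt that it cannot find.

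**(b) Majority Voting.** Take $N=3$ and two answers. Prompt A is right with probability $1/4$ on every query. Prompt B is right with probability $3/4$ on an unknown third of the queries, and is wrong elsewhere. Their single-shot accuracies agree, but their values are $5/32$ and $9/32$. Lists of prompts resembling A do not close this gap, and a reward that singles out B must partly guess the unknown third.

### The Price of Decoupling

The worst case is described by a distribution at a single query. Call a random vector $(U_1,\dots,U_k,W)\in\Delta^{k+1}$ *$m$-mimicking* if

$$\mathbb E\big[h(U_t)-h(W)\mid U_1,\dots,U_{t-1}\big]=0\qquad\text{for all }t\le k,\ h\in\mathcal H_m .$$

Here $W$ represents a hidden prompt, and $U_t$ is a decoy that looks just as good given the earlier decoys. For $I\in[k]^N$ write $U_I=(U_{I_1},\dots,U_{I_N})$.

Call a reduction *local* if its $t$-th reward at $x$ is a fixed function of $p_1(x),\dots,p_{t-1}(x)$, and it outputs $(p_{I_1},\dots,p_{I_N})$ with $I$ drawn from a fixed distribution.

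**Theorem 1 (Exact Price of Decoupling).** *For every aggregator and all $k,m\ge1$,*

$$R_k^m=\sup_{m\text{-mimicking}}\Big[\mathbb Ef(W)-\max_{I\in[k]^N}\mathbb EF(U_I)\Big].\tag{1}$$

*Local reductions come arbitrarily close to this value.*

The limit in $k$ has a simpler form. For a distribution $\nu$ on $\Delta$ and a pattern $I\in[N]^N$, let $F_I(\nu)=\mathbb EF(U_I)$ with $U_1,\dots,U_N$ i.i.d. from $\nu$. Write $\mu(h)=\int h\,d\mu$, and write $\mu\sim_m\nu$ if $\mu(h)=\nu(h)$ for all $h\in\mathcal H_m$. Define

$$\kappa_m=\min_{\lambda}\ \max_{\mu\sim_m\nu}\Big[\mu(f)-\sum_I\lambda_IF_I(\nu)\Big],\tag{2}$$

where $\lambda$ ranges over distributions on patterns. Let $\hat f$ be the least concave function above $f$ on $\Delta$.

**Theorem 2 (Decoupling Dichotomy).** *For every aggregator and every $m\ge1$:*

*(a) $R_k^m$ decreases to $\kappa_m$ as $k\to\infty$, and $\kappa_1=\max_\Delta(\hat f-f)$.*

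*(b) $\kappa_m=0$ if and only if $f$ is concave or $f\in\mathcal H_m$.*

*(c) For every $\varepsilon>0$ there are $c,C>0$, depending on $F,m,\varepsilon$, such that the following holds for all large $n$. Every reduction with at most $e^{cn}$ calls has regret at least $\kappa_m-\varepsilon$ on some instance with $n$ queries. Some reduction with at most $e^{Cn}$ calls has regret at most $\varepsilon$ on all such instances.*

If $f\in\mathcal H_m$, one call optimizes $Q$ itself. So for a nonconcave utility, vanishing regret is possible only with an optimizer that can already solve the whole problem. At depth one we also obtain the rates, and with them a converse to Proposition 2 of Mahmud et al.

**Proposition 1 (Inference-Agnostic Rates).** *Fix an aggregator. If $f$ is affine, then $R_1^1=0$. If $f$ is concave but not affine, then $R_k^1=\Theta(1/k)$. Otherwise $R_k^1\ge\kappa_1>0$ for all $k$.*

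## Prompt Lists via Iterated Rollouts

The BoN utility is concave, and the standard Frank–Wolfe bound gives regret $O(N^2/k)$. This section gives an explicit reduction with the optimal dependence on $N$.

For a threshold $t\in[0,1]$, let $a_p(x,t)$ be the probability that a completion of $p$ on $x$ scores at most $t$. Let $\operatorname{cost}(p)$ be the mean cost of one completion. With $t$ uniform,

$$Q(p_1,\dots,p_N)=1-\mathbb E_{x,t}\prod_ja_{p_j}(x,t)-\sum_j\operatorname{cost}(p_j).\tag{3}$$

**Algorithm 1: PLIR.** The input is a number of rounds $B$. The variables $S,z,g_j$ are functions of $(x,t)$.

1. Set $S\leftarrow0$.
2. For $b=1,\dots,B$:
   - Set $M_b\leftarrow b(b+1)/2$ and $z\leftarrow\big((S+b/2)/M_b\big)^{1/(N-1)}$.
   - For $j=1,\dots,N$, set $g_j\leftarrow a_{p_1}\cdots a_{p_{j-1}}z^{N-j}$, and let $p_j$ be the optimizer's answer to
   $$r(x,y)=\int_0^{o(y)}g_j(x,t)\,dt-\operatorname{cost}(y).$$
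   - Record $L_b=(p_1,\dots,p_N)$ and set $S\leftarrow S+\frac bN\sum_jg_j$.
3. Return the best of $L_1,\dots,L_B$.

**Round Structure.** Each round fills a list greedily. A completion is rewarded for clearing thresholds that the other slots would miss. The earlier slots are known, and the later ones are assumed to miss with probability $z$. The update of $z$ is a weighted version of the add-half rule of Krichevsky and Trofimov (1981).

**Theorem 3 (Regret of PLIR).** *Suppose each call returns a prompt within $\tau$ of the largest expected reward. Then PLIR makes $NB$ depth-one calls and returns a list with*

$$Q(L)\ge\max_{p\in\mathcal P}Q(p)-\frac4{B+1}-N\tau .$$

*If $\mathcal Y$ contains outcomes of scores $0$ and $1$ with equal cost, then for all $k\ge N$,*

$$\frac{N-1}{33k}\le R_k^1\le\frac{4N}k .$$

PLIR does not need to know the response distributions. *Sampled PLIR* draws one completion $y_x$ per query after each call and uses $\mathbf 1[o(y_x)\le t]$ in place of $a_{p_j}(x,t)$. It returns the list with the highest observed value.

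**Proposition 2 (Sampled PLIR).** *Let the training queries be i.i.d. from a population, and let costs lie in $[0,1/N]$. Sampled PLIR draws $nNB$ completions outside the optimizer. Its expected regret on the population is at most*

$$\frac4{B+1}+N\tau+\sqrt{\frac{2(N\ln|\mathcal P|+\ln B)}n}.$$

**Remark.** Running PLIR for each context and scale, and keeping the best scale, competes with the optimal IAPO policy. The search over $\mathcal P$ is left entirely to the inference-agnostic optimizer.

## Evaluation of Inference Strategies

We next ask how much is gained by simulating part of the inference, and which other strategies can be decoupled.

**Theorem 4 (Value of Partial Awareness).**

*(a) Consider BoN with zero cost and with outcomes of scores $0$ and $1$. For fixed $\varepsilon\in(0,1/2]$, the number of depth-$m$ calls needed for regret $\varepsilon$ is at least $N/(53m^2)$ and at most $O_\varepsilon(1+N\log N/m^2)$. Moreover, $R_1^m\le4e^{-m^2/(2N)}$.*

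*(b) Consider MV with two answers. For every $\delta\in(0,1)$,*

$$\kappa_m\ge\tfrac12-2m\delta-e^{-N\delta^2/2},\qquad R_1^m=O(\sqrt N/m).$$

*In particular, $\kappa_m\ge1/2-o(1)$ when $m=o(\sqrt N)$. For odd $N$, $\kappa_m>0$ whenever $m<N$. Finally, $\kappa_1=1/8$ for $N=3$, and $\kappa_1\to1$ as $N\to\infty$.*

The MV lower bounds persist with more answers, since an instance may use only two of them. In the hard instances for $m=o(\sqrt N)$, the best prompt has accuracy near $1$. Every available list of length at most $N$ has accuracy near $1/2$, so retuning the scale does not help.

**Proposition 3 (Role of the Verifier).**

*(a) Suppose BoN selects by a strict proxy order on $\mathcal Y$ and is evaluated by a true utility. If the utility is nondecreasing in that order, then $\kappa_1=0$. Otherwise $\kappa_m>0$ for every $m<N$.*

*(b) Suppose a symmetric rule outputs an answer from $N$ sampled answers without knowing the gold answer, and respects unanimity. Then either its output is always distributed like a single sample, or $\kappa_1>0$ for some choice of the gold answer.*

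## Conclusions and Future Work

We determined the exact price of reaching an inference-aware objective through an optimizer that is not inference-aware. The dividing line is concavity. BoN with an aligned verifier reduces to $\Theta(N/\varepsilon)$ ordinary prompt optimizations, while voting and selection by a misaligned verifier admit no efficient reduction.

Our lower bounds are worst-case statements about synthetic prompt sets, and we report no experiments. It remains open which properties of real prompt spaces avoid these bounds, how calls can be shared across contexts, and how the BoN complexity depends on $\varepsilon$ at depth $m\ge2$.

## Appendix A

### Proof of Theorem 1

In Appendices A and B we rescale $F$ to take values in $[0,1]$. We use two standard facts.

- **Minimax** (Fan 1953). Let $K$ be compact and convex, and let $C$ be convex. If a real function on $K\times C$ is affine in each argument and continuous on $K$, then $\max_K\inf_C=\inf_C\max_K$.
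- **Finite support** (Richter 1957). The mean of an integrable random vector in $\mathbb R^d$ is a convex combination of finitely many of its values. These may be taken within any event of probability one.

We begin with a device that makes an exact optimizer prefer decoys. Fix a finite set $\Gamma\subset\Delta$. For $v\in\Gamma^{\mathcal X}$, the *cloud* $C_s(v)$ consists of all prompts in $\Gamma^{\mathcal X}$ that differ from $v$ on at most $s$ queries. Given a reward $(h_x)$, define the deficits

$$D_x(u)=\max_\Gamma h_x-h_x(u),\qquad D(C)=\min_{q\in C}\sum_xD_x(q(x)).$$

Each $D_x$ lies in $\mathcal H_m$ and is nonnegative on $\Gamma$. The optimizer minimizes the total deficit.

**Lemma 1.** *Let $v\in\Gamma^{\mathcal X}$ have independent random coordinates, each of whose possible values has probability at least $1/\beta$. Fix a reward, put $d_x=\mathbb ED_x(v(x))$, and number the queries so that $d_1\ge\dots\ge d_n$. Let $1\le s\le n$, $s'\ge0$, $\sigma>0$ and $\Lambda=\sum_{x>s}d_x$. Each of the following fails with probability at most $\exp(-2\sigma^2/(\beta^2n))$:*

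$$\text{(i)}\ \ D(C_s(v))\le\Lambda+\sigma d_s,\qquad \text{(ii)}\ \ D(C_{s'}(v))\ge\Lambda+(s-\beta s'-\sigma)d_s .$$

*Proof.* Nonnegativity gives $D_x(v(x))\le\beta d_x$. If $d_s=0$, both claims hold surely. Otherwise put $\xi_x=D_x(v(x))$ for $x>s$, and $\xi_x=(d_s/d_x)D_x(v(x))$ for $x\le s$. These variables are independent and lie in $[0,\beta d_s]$.

Replacing the first $s$ coordinates by maximizers gives $D(C_s(v))\le\sum_{x>s}\xi_x$, and this sum has mean $\Lambda$. Changing $s'$ coordinates removes at most $s'$ terms, so $D(C_{s'}(v))\ge\sum_x\xi_x-s'\beta d_s$. The last sum has mean $\Lambda+sd_s$. Hoeffding's inequality gives both claims. ∎

*Proof of Theorem 1.* Call the bracket in (1) the *gap* of a law, and let $V$ be its supremum.

**Upper bound.** Let $\lambda$ be a distribution on $[k]^N$, and let $\phi_t:\Delta^{t-1}\to\mathcal H_m$ be continuous. Define

$$J(u,w)=f(w)-\sum_I\lambda_IF(u_I)+\sum_{t=1}^k\big[\phi_t(u_{<t})(u_t)-\phi_t(u_{<t})(w)\big].$$

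Apply the minimax theorem to $\mathbb EJ$. The compact variable is the law of $(U,W)$, with the weak topology, and the other variable is $(\lambda,\phi)$.

For a mimicking law, the brackets have mean zero, so the infimum over $(\lambda,\phi)$ is its gap. For any other law, there are $t$, $h\in\mathcal H_m$ and a continuous $\psi$ with $\mathbb E[\psi(U_{<t})(h(U_t)-h(W))]<0$. Scaling $\phi_t=\psi h$ then makes the infimum $-\infty$. Hence, for each $\varepsilon>0$, some $(\lambda,\phi)$ satisfies $J\le V+\varepsilon$ everywhere.

In call $t$, use $h_x=\phi_t(p_1(x),\dots,p_{t-1}(x))$. Output the list indexed by $I\sim\lambda$. For any $p^\star\in\mathcal P$, evaluate $J$ at $u_t=p_t(x)$ and $w=p^\star(x)$, and average over $x$. Each bracket has nonnegative average because $p_t$ is a maximizer. So the regret is at most $V+\varepsilon$.

**Finite support.** Every mimicking law can be replaced by a finitely supported one with the same gap; compare Beiglböck and Nutz (2014). Apply Richter's theorem to the following functions of $U_1$: the values $h(U_1)$, and the conditional means of $h(W)$, $f(W)$ and all $F(U_I)$. Here $h$ runs over a basis of $\mathcal H_m$.

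Choose the atoms among the points whose conditional laws satisfy the later constraints, and keep those conditional laws. This preserves all constraints and the gap. Repeat for $U_2$ conditionally on each atom of $U_1$, and so on through $W$.

**Lower bound.** Fix a finitely supported mimicking law whose atoms have mass at least $1/\beta$, with $\beta$ an integer. Let $\Gamma$ contain all coordinates of its atoms. Drawing independently from this law at each query defines prompts $u_1,\dots,u_k$ and $u_{k+1}=w$. Put

$$\sigma=\lceil n^{2/3}\rceil,\qquad s_{k+1}=0,\qquad s_t=\beta s_{t+1}+2\sigma .$$

For fixed $k$ we have $s_1=o(n)$. Let $\mathcal P$ list the clouds $C_{s_1}(u_1),\dots,C_{s_{k+1}}(u_{k+1})$ in this order, each lexicographically, omitting repeats.

Fix the coins of a reduction. Consider a fictitious run in which call $t$ is answered by the first maximizer within the first $t$ clouds. Its $t$-th reward depends only on $u_1,\dots,u_{t-1}$.

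Conditionally on these, each of $u_t,\dots,u_{k+1}$ satisfies the hypothesis of Lemma 1. By the mimicking condition and the tower property, they all have the same numbers $d_x$. With $s=s_t$, apply (i) to $u_t$, and apply (ii) with $s'=s_j$ to each $u_j$ with $j>t$. Since $s_t-\beta s_j-\sigma\ge\sigma$, no later cloud strictly beats cloud $t$.

The fictitious run is therefore the true run, except with probability at most $k(k+1)\exp(-2n^{1/3}/\beta^2)=o(1)$. In that run, every returned prompt differs from one of $u_1,\dots,u_k$ on at most $s_1$ queries. Hence

$$Q(L)\le\max_IQ(u_I)+Ns_1/n .$$

By the law of large numbers, $Q(u_I)\to\mathbb EF(U_I)$ and $Q(w)\to\mathbb Ef(W)$. The regret averaged over the random instance is at least the gap minus $o(1)$, so some instance has at least this regret. ∎

## Appendix B

### Proof of Theorem 2

**Upper bound in (a).** Let $\operatorname{mom}(\mu)$ be the vector of integrals of a basis of $\mathcal H_m$, scaled so that its Euclidean norm is always at most $1$. Take an optimal $\lambda$ in (2), and put

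$$G(\mu,\nu)=\mu(f)-\sum_I\lambda_IF_I(\nu).$$

This function is weakly continuous on a compact set. Also $\kappa_m\ge0$, as equal point masses show. By compactness, for each $\varepsilon>0$ there is $\delta>0$ such that $G\le\kappa_m+\varepsilon$ whenever $\|\operatorname{mom}\mu-\operatorname{mom}\nu\|\le\delta$.

Take any mimicking law with $k=\ell^2$. Let $\mu_t$ be the conditional law of $W$ given $U_1,\dots,U_t$. Then $Z_t=\operatorname{mom}\mu_t$ is a martingale in the unit ball. Its increments are orthogonal, so some $t\in\{0,\ell,\dots,k-\ell\}$ satisfies $\mathbb E\|Z_{t+\ell}-Z_t\|^2\le1/\ell$.

Let $\hat\nu$ be the empirical distribution of $U_{t+1},\dots,U_{t+\ell}$. Then

$$\operatorname{mom}\hat\nu-Z_t=\frac1\ell\sum_{j=t+1}^{t+\ell}\big(\operatorname{mom}\delta_{U_j}-Z_{j-1}\big)+\frac1\ell\sum_{j=t+1}^{t+\ell}(Z_{j-1}-Z_t).$$

The terms of the first sum are martingale differences by the mimicking condition. Each of the two averages thus has second moment at most $1/\ell$. Markov's inequality and $G\le1$ give

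$$\mathbb EG(\mu_t,\hat\nu)\le\kappa_m+\varepsilon+2/(\delta\sqrt\ell).$$

Now $\mathbb E\mu_t(f)=\mathbb Ef(W)$, and each $\mathbb EF_I(\hat\nu)$ is an average of values $\mathbb EF(U_{I'})$ with $I'\in[k]^N$. So the gap obeys the same bound. By Theorem 1 and monotonicity in $k$, $\lim_kR_k^m\le\kappa_m$.

**Lower bounds in (a) and (c).** Apply the minimax theorem to the convex hull of the vectors $(\mu(f)-F_I(\nu))_I$ with $\mu\sim_m\nu$. This gives finitely many pairs $\mu_i\sim_m\nu_i$ and probabilities $\omega_i$ such that

$$\sum_i\omega_i\big[\mu_i(f)-F_I(\nu_i)\big]\ge\kappa_m\quad\text{for every pattern }I.\tag{4}$$

By Richter's theorem, we may make all these measures finitely supported while keeping their moments up to degree $\max(m,N)$. Let $\Gamma$ contain their atoms, and let each atom have mass at least $1/\beta$.

Assume $\varepsilon<1$, and put $\rho=\varepsilon/(4N+4)$ and $s=\lceil2\rho n\rceil$. Independently at each query $x$, draw a type $i\sim\omega$. Then draw $u_1(x),\dots,u_n(x)$ from $\nu_i$ and $w(x)$ from $\mu_i$, all independently. Let $\mathcal P$ list the clouds $C_s(u_1),\dots,C_s(u_n)$, followed by $w$.

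By Hoeffding's inequality and a union bound, two events hold with probability $1-o(1)$:

1. At each query, each atom of its measure $\nu_i$ occurs among $u_1(x),\dots,u_n(x)$ with frequency at most $1+\rho$ times its mass.
2. The value $Q(w)$ and the values of all $n^N$ lists of the $u_j$ are within $\rho$ of their means.

Condition on the coins, the types and the $u_j$, with the first event holding. Run the reduction on the clouds alone. The rewards in this run do not depend on $w$.

Fix one of these rewards. At a query of type $i$ we have $d_x=\mu_i(D_x)=\nu_i(D_x)$. In the notation of Lemma 1, averaging over $j$ gives

$$\min_jD(C_s(u_j))\le\frac1n\sum_j\sum_{x>s}D_x(u_j(x))\le(1+\rho)\Lambda\le\Lambda+\rho nd_s .$$

Apply Lemma 1(ii) to $w$ with $s'=0$ and $\sigma=\rho n$. The deficit of $w$ is at least $\Lambda+\rho nd_s$, except with probability $\exp(-2\rho^2n/\beta^2)$.

Take $c=\rho^2/\beta^2$. A union bound over $e^{cn}$ calls shows that this run is the true run with probability $1-o(1)$. By (4) and the second event, the expected regret is at least

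$$\kappa_m-2\rho-Ns/n-o(1)\ge\kappa_m-\varepsilon$$

for large $n$. In particular, $R_k^m\ge\kappa_m$ for every $k$.

**The formula for $\kappa_1$.** The value $\hat f(z)$ is the maximum of $\mu(f)$ over distributions with mean $z$. The pattern with distinct entries has value $f(z)$ for every $\nu$ with mean $z$, so $\kappa_1\le\max(\hat f-f)$. For $\nu=\delta_z$, every pattern has value $f(z)$, which gives the reverse inequality.

**Upper bound in (c).** Let $\delta=1/\lceil N/\varepsilon\rceil$, and submit every depth-one reward with values in $\{0,\delta,\dots,1\}$. This takes $(1+1/\delta)^{n|\mathcal Y|}$ calls. Let $p^\star$ maximize $Q$. By rounding, for each reward with values in $[0,1]$, some returned prompt earns at most $\delta$ less than $p^\star$.

By the minimax theorem, some mixture $\bar p$ of returned prompts satisfies $\mathbb E_x\mathrm{TV}(\bar p(x),p^\star(x))\le\delta$. A list drawn i.i.d. from this mixture has mean value $\mathbb E_xf(\bar p(x))\ge Q(p^\star)-N\delta$. The reduction outputs the best list of returned prompts.

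**Part (b).** If $f$ is concave, then $\kappa_m\le\kappa_1=0$. If $f\in\mathcal H_m$, a constant pattern gives $\kappa_m=0$.

Conversely, suppose $\kappa_m=0$ and $f$ is not concave, and let $\lambda$ be optimal in (2). The second derivative of $f$ at $z$ in direction $v$ is $N(N-1)F(v,v,z,\dots,z)$. So there are a relative interior point $z$ and a zero-sum vector $v$ with $\gamma=F(v,v,z,\dots,z)>0$.

Let $\mu=\nu$ be uniform on $\{z-tv,z+tv\}$ for small $t>0$. Let $e(I)$ count the pairs of positions at which $I$ has equal entries. Multilinear expansion gives

$$F_I(\nu)=f(z)+e(I)\gamma t^2+O(t^3),\qquad \mu(f)=f(z)+\tbinom N2\gamma t^2+O(t^3).$$

Since $G(\mu,\nu)\le0$ for all small $t$, the distribution $\lambda$ is supported on constant patterns.

Therefore $\mu(f)\le\nu(f)$ whenever $\mu\sim_m\nu$, and equality follows by symmetry. Every finitely supported signed measure that annihilates $\mathcal H_m$ is a multiple of such a difference $\mu-\nu$, so it annihilates $f$. As $\mathcal H_m$ is finite-dimensional, $f\in\mathcal H_m$. ∎

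## Appendix C

The lower bounds for concave utilities use exchangeable decoys, with the hidden prompt equal to their posterior mean.

**Lemma 2.** *Let $u^0,u^1\in\Delta$ be distinct, and let $\varphi(j)$ be the value of $F$ at $j$ copies of $u^1$ and $N-j$ copies of $u^0$. Suppose $\varphi$ is concave. Given a random $\Theta\in[0,1]$, let $\xi_1,\xi_2,\dots$ be i.i.d. Bernoulli$(\Theta)$. Put $Z=\mathbb E[\Theta\mid\xi_1,\dots,\xi_k]$ and $g(\theta)=f((1-\theta)u^0+\theta u^1)$. Then*

$$R_k^1\ge\mathbb Eg(Z)-\mathbb Eg(\Theta).$$

*Proof.* The variables $U_t=u^{\xi_t}$ and $W=(1-Z)u^0+Zu^1$ are $1$-mimicking. By exchangeability, a list with multiplicities $n_1,\dots,n_N\ge0$ has value $\mathbb E\varphi(\sum_in_i\xi_i)$.

Let $T=\xi_1+\dots+\xi_N$. Exchangeability also gives $\mathbb E[\sum_in_i\xi_i\mid T]=T$. By Jensen's inequality, the value of the list is at most $\mathbb E\varphi(T)=\mathbb Eg(\Theta)$. Apply Theorem 1. ∎

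### Proof of Proposition 1

The affine case is immediate, and the nonconcave case is Theorem 2. Let $f$ be concave and not affine, and rescale $F$ to $[0,1]$.

Along any segment between mixtures of prompts, the second derivative of $Q$ is at most $2N^2$ in absolute value. With curvature bound $C$, Frank–Wolfe has error at most $2C/(t+2)$ after $t\ge1$ linear optimizations (Jaggi 2013, Theorem 1). Use one call to initialize, and draw the list i.i.d. from the final mixture. This gives $R_k^1\le4N^2/(k+1)$.

For the lower bound, choose a relative interior point $z$ and a zero-sum $v$ with $F(v,v,z,\dots,z)<0$. Take $u^0=z$ and $u^1=z+tv$ with $t>0$ small. By continuity, all second differences of $\varphi$ are at most some $-\gamma<0$. Hence $g''\le-N(N-1)\gamma$. With $\Theta$ uniform, Lemma 2 gives

$$R_k^1\ge\binom N2\gamma\,\mathbb E(\Theta-Z)^2=\binom N2\frac{\gamma}{6(k+2)}.\qquad∎$$

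### Proof of Theorem 3

Let $z_b$ be the value of $z$ in round $b$, and let $G_b=\frac1N\sum_jg_j$ in that round. Put $S_b=\sum_{i\le b}iG_i$ and $\ell_b(a)=a^N-NG_ba$. By induction, $S_b\le M_b$ and $z_b,g_j,G_b\in[0,1]$.

**Lemma 3.** *At every $(x,t)$ and for every $a\in[0,1]$,*

$$\sum_{b=1}^Bb\,[\ell_b(z_b)-\ell_b(a)]\le2B .$$

*Proof.* Let $\Psi(S,M)=\max_{a\in[0,1]}(NSa-Ma^N)$. For $0\le S\le M$ with $M>0$, the maximizer is $(S/M)^{1/(N-1)}$, and $\partial_S\Psi$ is $N$ times this number.

We have $-\sum_bb\,\ell_b(a)\le\Psi(S_B,M_B)$ and $\Psi(0,0)=0$. So the sum in the lemma is at most $\sum_be_b(G_b)$, where

$$e_b(G)=b(z_b^N-NGz_b)+\Psi(S_{b-1}+bG,M_b)-\Psi(S_{b-1},M_{b-1}).$$

The function $e_b$ is convex. The power $1/(N-1)$ is concave, so Jensen's inequality gives

$$e_b(1)-e_b(0)=Nb\Big[\int_0^1\Big(\frac{S_{b-1}+bG}{M_b}\Big)^{1/(N-1)}dG-z_b\Big]\le0 .$$

Hence $e_b(G_b)\le e_b(0)$.

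Let $\zeta=(S_{b-1}/M_b)^{1/(N-1)}$. Evaluating at $a=\zeta$ gives $\Psi(S_{b-1},M_{b-1})\ge\Psi(S_{b-1},M_b)+b\zeta^N$. The map $y\mapsto y^{N/(N-1)}$ is $2$-Lipschitz on $[0,1]$, so

$$e_b(0)\le b(z_b^N-\zeta^N)\le b^2/M_b\le2 .\qquad∎$$

**Upper bound.** Fix $p^\star\in\mathcal P$ and write $a^\star=a_{p^\star}$. In slot $j$, the expected reward of a prompt $p$ is $\mathbb E_{x,t}[g_j(1-a_p)]-\operatorname{cost}(p)$. Therefore

$$\mathbb E_{x,t}[g_ja_{p_j}]+\operatorname{cost}(p_j)\le\mathbb E_{x,t}[g_ja^\star]+\operatorname{cost}(p^\star)+\tau.\tag{5}$$

The definition of $g_j$ gives the telescoping identity

$$\prod_ja_{p_j}=z_b^N+\sum_jg_j(a_{p_j}-z_b).\tag{6}$$

Summing (5) over $j$ and using (3) and (6), we obtain

$$Q(p^\star)-Q(L_b)\le\mathbb E_{x,t}\big[\ell_b(z_b)-\ell_b(a^\star)\big]+N\tau .$$

Average over $b$ with weights $b/M_B$. By Lemma 3, the best list has regret at most $4/(B+1)+N\tau$. Taking $\tau=0$ and $B=\lfloor k/N\rfloor$ gives $R_k^1\le4N/k$.

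**Lower bound.** In Lemma 2, let $u^0$ always score $1$ and let $u^1$ always score $0$. Up to a constant cost, $\varphi(j)=\mathbf 1[j<N]$, which is concave, and $g(\theta)=1-\theta^N$.

Take $\Theta\sim\mathrm{Beta}(k-k/N,\,k/N)$. The posterior is a Beta law with mean $Z$ and parameter sum $2k$, and $1-Z\ge1/(2N)$. Since $k\ge N$,

$$\mathbb E[\Theta^N\mid\xi_1,\dots,\xi_k]=\prod_{j=0}^{N-1}\Big(Z+\frac{(1-Z)j}{2k+j}\Big)\ge Z^N+Z^{N-1}\frac{N-1}{12k}.$$

By Jensen's inequality, $\mathbb EZ^{N-1}\ge(1-1/N)^{N-1}\ge1/e$. Lemma 2 now gives $R_k^1\ge(N-1)/(12ek)$, and $12e<33$. ∎

### Proof of Proposition 2

Draw in advance an independent completion for each round, slot, prompt and training query. Let $\widehat Q_b(L)$ be the observed value of a list $L$ on the draws of round $b$. For fixed $b$ and $L$, this averages $n$ i.i.d. variables in $[-1,1]$ whose mean is the population value $Q_{\rm pop}(L)$. The sub-Gaussian maximal inequality gives

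$$\mathbb E\max_{b,L}\big[\widehat Q_b(L)-Q_{\rm pop}(L)\big]\le\sqrt{2\ln(B|\mathcal P|^N)/n}.$$

Identity (6) and Lemma 3 hold pathwise with the sampled indicators. The prompt $p_j$ and the weight $g_j$ are fixed before the draws of that slot are read. So (5) holds in expectation with sampled indicators and costs on its left side.

Take $p^\star$ optimal for the population. The proof of Theorem 3 gives $\mathbb E\max_b\widehat Q_b(L_b)\ge Q_{\rm pop}(p^\star)-4/(B+1)-N\tau$. Combining the two bounds proves the claim. ∎

## Appendix D

### Proof of Theorem 4

**BoN, upper bounds.** For positive integers $r,m$, some polynomial $P$ of degree at most $m$ satisfies $|P(a)-a^r|\le2e^{-m^2/(2r)}$ on $[-1,1]$ (Sachdeva and Vishnoi 2014, Theorem 3.3). Note that $a_p(x,t)$ is linear in $p(x)$. With $r=N$, one call maximizes a function within $2e^{-m^2/(2N)}$ of $Q$, which proves the bound on $R_1^m$.

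For the general bound, take

$$r=\max\Big\{1,\Big\lfloor\min\Big(\varepsilon N,\frac{m^2}{2\ln(2N/\varepsilon)}\Big)\Big\rfloor\Big\},\qquad N'=\lfloor N/r\rfloor\ge2 .$$

Run PLIR with $N'$ slots and with $a_p^r$ in place of $a_p$, so that each slot holds $r$ copies of a prompt. The proof of Theorem 3 applies unchanged. A depth-$m$ call maximizes $\mathbb E_{x,t}[g_j(1-a_p^r)]$ within $\tau=2\varepsilon/N$ by using $P$, and exactly if $r=1$.

Filling the leftover positions cannot reduce the value. Also $a^{rN'}-a^N\le1-rN'/N\le\varepsilon$ on $[0,1]$. With $B=\lceil4/\varepsilon\rceil$, the regret is at most $4\varepsilon$ after $N'B=O_\varepsilon(1+N\log N/m^2)$ calls. Rescaling $\varepsilon$ gives the claim.

**BoN, lower bound.** We use a variant of the dual polynomial of Špalek (2008). Let $A=N/m^2$, which we may assume is at least $2$. On the nodes $T=\{0,1,A,4A,\dots,m^2A\}$, put

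$$c_t=\prod_{t'\in T\setminus\{t\}}(t-t')^{-1}.$$

These divided-difference weights annihilate polynomials of degree at most $m$. The weights $c_0$ and $c_1$ have opposite signs, and

$$\frac{|c_{Aj^2}|}{|c_0|}=\frac{2(m!)^2}{(Aj^2-1)(m-j)!\,(m+j)!}\le\frac4{Aj^2}.$$

Read node $t$ as success probability $t/N$. Normalize the weights with the sign of $c_0$ to a distribution $\nu$, and the others to a distribution $\mu$. Then $\mu\sim_m\nu$, the mass of $\nu$ at zero is at least $1-7/A$, and $\mu$ is supported on $[1/N,1]$.

Independent variables $U_t\sim\nu$ and $W\sim\mu$ are $m$-mimicking. Their gap is at least $1-1/e-7k/A$. By Theorem 1, regret at most $1/2$ requires $k\ge A/53$.

**MV, lower bound.** Parametrize $\Delta$ by the bias $s=2\theta-1$, where $\theta$ is the probability of the gold answer. Let $q$ be an odd polynomial of degree at most $m$. Bernstein's inequality bounds the derivative of $t\mapsto q(\sin t)$ by $m\max_{[-1,1]}|q|$. Since $q(0)=0$ and $\arcsin\delta\le2\delta$,

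$$|q(\delta)|\le2m\delta\max_{[-1,1]}|q| .$$

By the Hahn–Banach theorem, a signed measure on $[-1,1]$ of total variation at most $2m\delta$ represents $q\mapsto-q(\delta)$ on these polynomials. Reflect its negative part through zero and change the sign of that part. This gives a positive measure with the same action on odd polynomials.

Add a unit mass at $s=\delta$ and normalize, to obtain a distribution $\mu$. Its odd moments up to degree $m$ vanish. So $\mu\sim_m\nu$, where $\nu$ is the symmetrization of $\mu$ about zero.

Exchanging the two answers shows that $F_I(\nu)=1/2$ for every pattern, of any length. Hoeffding's inequality gives

$$\mu(f)\ge\frac{1-e^{-N\delta^2/2}}{1+2m\delta}\ge1-2m\delta-e^{-N\delta^2/2}.$$

This proves the bound on $\kappa_m$. When $m=o(\sqrt N)$, take $\delta=(m\sqrt N)^{-1/2}$. The hard instances described after the theorem are those of Appendix B for this single pair, with the second event extended to shorter lists.

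**MV, remaining claims.** The derivative $f'(\theta)$ is at most $N$ times the probability that a given vote is pivotal, so it is $O(\sqrt N)$. By Jackson's theorem, a $K$-Lipschitz function on $[0,1]$ is within $O(K/m)$ of a polynomial of degree $m$. One call with this polynomial has regret $O(\sqrt N/m)$.

For odd $N$, $f'$ is a positive multiple of $(\theta(1-\theta))^{(N-1)/2}$. Thus $f$ has degree $N$ and is not concave, and Theorem 2(b) applies.

For $N=3$, we have $f=3\theta^2-2\theta^3$. The envelope equals $9\theta/8$ on $[0,3/4]$ and equals $f$ on $[3/4,1]$. The largest difference is $1/8$, at $\theta=1/4$.

Finally, fix $\eta\in(0,1/2)$ and let $N\to\infty$. Then $f(1/2-\eta)\to0$ and $f(1/2+\eta)\to1$, while

$$\hat f(1/2-\eta)\ge\frac{1-2\eta}{1+2\eta}\,f(1/2+\eta).$$

Since $\eta$ is arbitrary, $\kappa_1\to1$. ∎

### Proof of Proposition 3

(a) List the outcomes in increasing proxy order, with true utilities $o_1,\dots,o_d$. The cumulative probabilities $A_1,\dots,A_{d-1}$ are affine coordinates on $\Delta$, and

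$$f=o_d-\sum_{i<d}(o_{i+1}-o_i)A_i^N .$$

The Hessian is diagonal in these coordinates. So $f$ is concave exactly when all increments $o_{i+1}-o_i$ are nonnegative. Otherwise $f$ is nonconcave and has degree $N$. Apply Theorem 2(b).

(b) Let $f_y(u)$ be the probability that the rule outputs $y$ when the answers are i.i.d. from $u$. Suppose $\kappa_1=0$ for every gold answer. By Theorem 2(b), every $f_y$ is concave. Since $f_y=1-\sum_{y'\ne y}f_{y'}$, each is also convex, and hence affine. Unanimity fixes its values at the vertices of $\Delta$, so $f_y(u)=u(y)$. ∎
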